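\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\def\P{\mathbb P}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\cI{\mathcal I}
\def\cK{\mathcal K}
\def\cN{\mathcal N}
\def\cS{\mathcal S}
\def\1{\mathbf 1}
\def\HS{\mathrm{HS}}
\def\eps{\varepsilon}
\def\iu{\mathrm i}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Sharp bounds on eigenvalue switching in $W$-random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghandehari and Medvedev suggested that a large deviation in the number of edges of a $W$-random graph may reorder the eigenvalues while leaving the eigenspaces in place. We determine how many eigenspaces can be brought to the leading nontrivial position in this way, when the edge probabilities are bounded away from $0$ and $1$. For any such graphon, at most $O(\gamma^{-2/5})$ mutually orthogonal subspaces occur as the second eigenspace of a conditional limit with spectral gap $\gamma$. For a circulant random graph on $n$ nodes, conditioned on edge densities bounded away from $0$ and $1$, at most $O(n^{2/5})$ Fourier modes can carry a fixed expected fraction of the second eigenvector. Both orders are attained by circulant networks, depending on $\gamma$ or $n$, that use three edge probabilities and are built from Gauss sums. For circulant networks with two edge probabilities, the number of such modes stays bounded.
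\end{abstract}

\section{Introduction}

A graphon, i.e., a symmetric measurable function $W:[0,1]^2\to[0,1]$, generates a random graph on any number of nodes \cite{LS}. We use the version $\mathbb G(n,W)$ studied in \cite{DM,GM}. Distinct nodes $x,y\in\{1,\dots,n\}$ are joined independently, with probability equal to the mean of $W$ over
$$
Q^n_{xy}\doteq\left[\frac{x-1}{n},\frac xn\right]\times\left[\frac{y-1}{n},\frac yn\right].
$$
For large $n$, the leading eigenvalues and eigenspaces of this graph are described by those of the operator $(K_Wf)(x)=\int W(x,y)f(y)\,dy$ on $L^2[0,1]$ \cite{Sz}.

The Large Deviation Principle (LDP) of Chatterjee and Varadhan \cite{CV} was extended to inhomogeneous graphs in \cite{DS,DM,Mar} and applied to the largest eigenvalue in \cite{CHHS}. Ghandehari and Medvedev \cite{GM} transferred it to projection-valued spectral measures, so that it also covers the eigenspaces. The rare event they examine is an atypical number of edges. Conditioned on this event, the graph is close to a member of the family
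\begin{equation}\label{tilt}
W_t\doteq\tau_t(W),\qquad \tau_t(w)\doteq\frac{tw}{tw+(1-t)(1-w)},\qquad t\in(0,1).
\end{equation}
Here $W_{1/2}=W$, and $t/(1-t)$ is the parameter $\xi$ of \cite[\S5]{GM}.

Ghandehari and Medvedev observed that the eigenvalues of $K_{W_t}$ move at different rates, while the eigenspaces may stay fixed. They proposed that the order of the eigenvalues may then change, and called this \emph{eigenvalue switching}. Since the leading nontrivial eigenspace determines the pattern that emerges at a Turing bifurcation, a rare realization of a network could display a different pattern. However, the order does not change in either of their two examples (see Section~\ref{sec.examples}). This leaves the following question, for which we know of no earlier bounds. \emph{How many different patterns can a single network be made to display, if only the number of its edges is prescribed?}

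We answer it up to constant factors, assuming that the edge probabilities lie in a fixed interval $[p,1-p]$. The first result concerns the conditional limits \eqref{tilt}. For every such $W$, at most $C\gamma^{-2/5}$ mutually orthogonal subspaces occur as the second eigenspace of some $K_{W_t}$ with spectral gap $\gamma$ (Theorem~\ref{thm.graphon}).

Our main result concerns the random graphs themselves and assumes no spectral gap. Consider a ring network on $n$ nodes, in which the probability of the edge $\{x,y\}$ depends only on $x-y$ modulo $n$. Condition it on an arbitrary edge density in $[p,1-p]$. As this density varies, at most $Cn^{2/5}$ Fourier modes can carry a fixed expected fraction of the second eigenvector. Conversely, for every large $n$ there is a ring network with edge probabilities $p$, $1/2$, and $1-p$ in which $cn^{2/5}$ different modes can be selected, to any fixed accuracy, by choosing the number of edges (Theorem~\ref{thm.main}). The same networks show that the first bound is sharp.

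The exponent comes from a balance of two constraints. If $N$ smooth eigenvalue curves take turns in leading by a margin $\gamma$, their first two derivatives must be of size at least about $\gamma N^2$. The Hilbert--Schmidt bound allows a typical curve derivatives of size only $N^{-1/2}$. Thus $N^{5/2}\lesssim1/\gamma$. In a graph on $n$ nodes the relevant margin turns out to be $\gamma\asymp1/n$. This is much smaller than the operator norm $n^{-1/2}$ of the random fluctuations, so continuity in the cut norm or the operator norm cannot detect it.

The proofs draw on several known ideas. The slope count is in the spirit of Jarn\'ik's bound for lattice points on convex curves \cite{Jar}. The construction combines van der Corput's estimate for Gauss sums with a randomized form of sigma--delta quantization \cite{DD}. For the upper bound we prove a finite-$n$ form of Pastur's equation \cite{Pas}, using integration by parts as in \cite{KKP}. The link between this equation and the eigenvectors of outliers appears in \cite{Cap}. It is also known that eigenvectors can survive random noise much larger than the gap \cite{OVW,Zh}. Those results require a gap that grows with the dimension or the rank, whereas our unnormalized gaps are of constant order.

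Section~\ref{sec.basic} introduces ring networks and compares the conditioned graph with a graph having independent edges. Section~\ref{sec.graphon} contains the bound for graphons and the construction. The main theorem is proved in Section~\ref{sec.ldp}. In Section~\ref{sec.examples} we revisit the examples of \cite{GM} and show that the exponent changes if the edge probabilities may approach $0$ and $1$. Section~\ref{sec.discuss} discusses the results and their limitations.

\section{Graphons, ring networks, and edge counts}\label{sec.basic}

\subsection{Notation}
Fix $p\in(0,1/2)$. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. A subscript $\alpha$ allows dependence on $\alpha$ as well. We write $\|\cdot\|$ for the Hilbert space norm and the operator norm, and $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm. The positive eigenvalues of $K_W$ are $\lambda_1(W)\ge\lambda_2(W)\ge\dots$, listed with multiplicity and padded with zeros.

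For $w\in[p,1-p]$, the denominator in \eqref{tilt} lies in $[p,1-p]$. Hence $\tau_t(w)$ is smooth on $0\le t\le1$, and
\begin{equation}\label{tau}
\partial_t\tau_t(w)\ge p(1-p),\qquad |\partial_t^r\tau_t(w)|\le C,\quad r=1,2,3.
\end{equation}

\subsection{Ring networks}
A \emph{profile} is an even function $\omega:\Z_n\to[p,1-p]$. It defines the \emph{ring graphon}
$$
W^\omega\doteq\sum_{x,y=1}^n\omega(x-y)\1_{Q^n_{xy}}
$$
and the \emph{ring network} $\mathbb G(n,W^\omega)$. Let $A$ be the adjacency matrix of this network and $|E|$ its number of edges. Let $\P_t$ be the law under which the edges are independent with probabilities $\tau_t(\omega(x-y))$. The original law is $\P_{1/2}$.

The matrix $\E_tA$ is circulant. Its eigenvectors and eigenvalues are
$$
\chi_j(x)=n^{-1/2}e^{2\pi\iu jx/n},\qquad
\mu_j(t)=\sum_{x\ne0}\tau_t(\omega(x))\cos\frac{2\pi jx}{n},\qquad j\in\Z_n.
$$
The step function corresponding to $\chi_j$ is an eigenfunction of $K_{W^\omega_t}$ with eigenvalue
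\begin{equation}\label{ring-ev}
n^{-1}\bigl(\mu_j(t)+\tau_t(\omega(0))\bigr),
\end{equation}
and this operator vanishes on the orthogonal complement of these $n$ functions. In particular, the eigenfunctions do not depend on $t$. By \eqref{tau} and Parseval's identity,
\begin{equation}\label{parseval}
\sum_{j\in\Z_n}|\mu_j^{(r)}(t)|^2\le Cn^2,\qquad r=1,2,3.
\end{equation}
A \emph{mode} is an integer $k$ with $1\le k\le n/2$. We write $\Pi_k$ for the orthogonal projection onto the span of $\chi_k$ and $\chi_{-k}$, and $\Pi_0$ for the projection onto the constants.

\subsection{Conditioning on the number of edges}\label{sec.cond}
Let $R=\binom n2$. An integer $m$ is \emph{admissible} if $p\le m/R\le1-p$. Denote by $\P^m$ and $\E^m$ the law and the expectation of the ring network conditioned on $|E|=m$. The density of $\P_t$ with respect to $\P_{1/2}$ is proportional to $(t/(1-t))^{|E|}$. Therefore $\P^m=\P_t(\,\cdot\mid|E|=m)$ for every $t\in(0,1)$.

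Given an admissible $m$, let $t=t(m)$ be the unique solution of $\E_t|E|=m$. The edge probabilities under $\P_t$ have mean in $[p,1-p]$, and the odds of any two of them differ by a factor of at most $((1-p)/p)^2$. Thus they all lie in $[q,1-q]$, where $q\doteq p^3$. It follows that
\begin{equation}\label{perron}
\mu_0(t)-\mu_j(t)\ge q\sum_{x\in\Z_n}\left(1-\cos\frac{2\pi jx}n\right)=qn,\qquad j\ne0.
\end{equation}

For a function $F$ of the $R$ edge variables, put
$$
D_eF\doteq F|_{A_e=1}-F|_{A_e=0},\qquad \cI(F)\doteq\sum_e\E_t|D_eF|^2.
$$
We use three standard inequalities (see \cite{BLM}). The Efron--Stein inequality gives $\Var_tF\le\cI(F)$. McDiarmid's inequality concerns a function of $n$ independent variables that changes by at most $b$ when one variable is changed. Such a function deviates from its mean by more than $s$ with probability at most $2e^{-2s^2/(nb^2)}$. Finally, if $F$ is convex and $L$-Lipschitz on $\R^R$, Talagrand's inequality gives
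\begin{equation}\label{talagrand}
\P_t(|F-\E_tF|\ge s)\le Ce^{-cs^2/L^2}.
\end{equation}
For such $F$ we also have $\cI(F)\le L^2/q$. Indeed, if $A^e$ is $A$ with the edge $e$ flipped, then $\E_t|D_eF|^2\le q^{-1}\E_t(F(A)-F(A^e))_+^2$, and convexity gives $\sum_e(F(A)-F(A^e))_+^2\le L^2$.

The next lemma transfers estimates between $\P_t$ and $\P^m$ at the cost of a constant factor. Concentration about the conditional mean is studied in \cite{AP}. Here we need the center to be the unconditional mean.

\begin{lem}\label{lem.transfer}
Let $m$ be admissible and $t=t(m)$. Then $\P_t(|E|=m)\ge c/n$, and every complex-valued $F$ satisfies
$$
\E^m|F-\E_tF|^2\le C\,\cI(F).
$$
\end{lem}

\begin{proof}
If a sum of independent Bernoulli variables has an integer mean, then this mean is its most likely value \cite{Dar}. By Chebyshev's inequality, $\P_t(|E|=m)\ge c/\sqrt R$. The characteristic function of a sum of $r$ edge variables is at most $e^{-cr\theta^2}$ in modulus for $|\theta|\le\pi$. Hence the atoms of this sum are at most $C/\sqrt{r+1}$. Consequently, if $Y\ge0$ does not depend on some $r$ of the edge variables, then
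\begin{equation}\label{density}
\E^mY\le C\sqrt{R/(r+1)}\;\E_tY.
\end{equation}

Number the edges so that $\E_t|D_eF|^2$ is nondecreasing. Let $F_r$ be the $\P_t$-average of $F$ over the first $r$ variables, so that $F_0=F$ and $F_R=\E_tF$. The Efron--Stein inequality in these $r$ variables gives $\E_t|F-F_r|^2\le(r/R)\cI(F)$. Put $r_l=\min\{2^l-1,R\}$. For $r_l<R$, Jensen's inequality and \eqref{density} yield
$$
\E^m|F_{r_l}-F_{r_{l+1}}|^2\le C\sqrt{R/2^l}\;\E_t|F-F_{r_{l+1}}|^2\le C\sqrt{2^l/R}\;\cI(F).
$$
Take square roots and sum the geometric series over $2^l\le R$.
\end{proof}

\section{Switching for graphons}\label{sec.graphon}

In this section, we count the eigenspaces that can occupy the second position along the family \eqref{tilt}.

\begin{df}
A subspace of $L^2[0,1]$ is a \emph{$\gamma$-pattern} of $W$ if, for some $t\in(0,1)$, it is the eigenspace of $K_{W_t}$ for the eigenvalue $\lambda_2(W_t)>0$, and this eigenvalue is at distance at least $\gamma$ from the rest of the spectrum. Let $\cN(W,\gamma)$ be the largest number of mutually orthogonal $\gamma$-patterns of $W$.
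\end{df}

\begin{thm}\label{thm.graphon}
\begin{itemize}
\item[(i)] If $p\le W\le1-p$ and $0<\gamma\le1$, then $\cN(W,\gamma)\le C\gamma^{-2/5}$.
\item[(ii)] For every $0<\gamma\le\gamma_0(p)$, there is a ring graphon $W$ with values in $\{p,\frac12,1-p\}$ such that $\cN(W,\gamma)\ge c\gamma^{-2/5}$.
\end{itemize}
\end{thm}

The two parts rest on the following two lemmas, which are used again in Section~\ref{sec.ldp}.

\begin{lem}\label{lem.count}
Let $g_1,\dots,g_N\in C^3[0,1]$ be real functions with $\sum_i|g_i^{(r)}(t)|^2\le L^2$ for all $t$ and $r=1,2,3$. Suppose that $\gamma>0$ and that there are points $t_1,\dots,t_N\in[0,1]$ with
$$
g_i(t_i)\ge g_j(t_i)+\gamma\qquad\mbox{for all } i\ne j.
$$
Then $N\le\max\{4,\,7(L/\gamma)^{2/5}\}$.
\end{lem}

\begin{lem}\label{lem.build}
Let $0<\eps\le1$ and $n\ge n_0(p,\eps)$. There are an odd prime $N$ with $c(\eps n)^{2/5}\le N\le n^{2/5}$ and a profile with values in $\{p,\frac12,1-p\}$ such that the following holds. For at least $cN$ modes $k\in\cK\doteq\{1,\dots,(N-1)/2\}$, there is an admissible $m$ for which the numbers $\mu_j=\mu_j(t(m))$ satisfy
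\begin{itemize}
\item[(a)] $cn/\sqrt N\le\mu_k\le Cn/\sqrt N$;
\item[(b)] $|\mu_j|\le C\sqrt{n\log n}$ for all modes $j\notin\cK$;
\item[(c)] $\mu_j<\mu_k$ for $j\in\cK\setminus\{k\}$, and $\sum_{j\in\cK\setminus\{k\}}(\mu_k-\mu_j)^{-1}\le\eps$.
\end{itemize}
\end{lem}

We deduce the theorem first and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem~\ref{thm.graphon}]
(i) We begin by removing the principal eigenvalue. The kernels $V_t=W_t/t$ extend smoothly to $t\in[0,1]$, take values in $[p,1/p]$, and have three $t$-derivatives bounded by $C$. Let $\nu\ge p$ be the largest eigenvalue of $K_{V_t}$ and $\phi\ge0$ a corresponding unit eigenfunction. The eigenvalue equation shows that $\phi$ is bounded away from zero and that $\phi\le p^{-2}$. For real $f=g\phi$ orthogonal to $\phi$,
\begin{align*}
\nu\|f\|^2-\langle K_{V_t}f,f\rangle
&=\frac12\iint V_t(x,y)\phi(x)\phi(y)\bigl(g(x)-g(y)\bigr)^2dxdy\\
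&\ge\frac{p^5}2\iint\phi(x)^2\phi(y)^2\bigl(g(x)-g(y)\bigr)^2dxdy=p^5\|f\|^2.
\end{align*}
Thus $\nu$ is simple, and the projection $P_t$ onto $\phi$ is the Riesz integral of the resolvent over a circle of radius $p^5/2$. Differentiating this integral gives $\|\partial_t^rP_t\|\le C$ for $r\le3$. Hence $B_t\doteq K_{W_t}(I-P_t)$ satisfies $\|\partial_t^rB_t\|_\HS\le C$ for $r\le3$.

Take $N$ mutually orthogonal $\gamma$-patterns, occurring at $t_1,\dots,t_N$, and a real unit vector $f_i$ in each. The $i$th pattern is the top eigenspace of $B_{t_i}$. The rest of the spectrum of $B_{t_i}$ is at most $\lambda_2(W_{t_i})-\gamma$; this includes the point $0$, which is also in the spectrum of $K_{W_{t_i}}$. Therefore $g_i(t)=\langle B_tf_i,f_i\rangle$ satisfies $g_i(t_i)\ge g_j(t_i)+\gamma$ for $j\ne i$. Since the $f_i$ are orthonormal, $\sum_i|g_i^{(r)}(t)|^2\le\|\partial^r_tB_t\|^2_\HS\le C$. Now apply Lemma~\ref{lem.count}.

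(ii) Apply Lemma~\ref{lem.build} with $\eps=1$ and $n=\lfloor1/\gamma\rfloor$. For each of the resulting modes $k$, properties (a)--(c), \eqref{ring-ev}, and \eqref{perron} show that the step functions corresponding to $\chi_{\pm k}$ span a $(1/n)$-pattern. These patterns are mutually orthogonal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.count}]
Assume $N\ge4$. The inequality $\|f\|_\infty^2\le2\int_0^1(f^2+f'^2)$ gives $\sum_i(\|g_i'\|_\infty^2+\|g_i''\|_\infty^2)\le8L^2$. Hence $M\ge N/2$ of the functions have both $\|g_i'\|_\infty$ and $\|g_i''\|_\infty$ at most $s\doteq4L/\sqrt N$. The points $t_i$ are distinct, so we may label these functions so that $t_1<\dots<t_M$. Put $h_i=t_{i+1}-t_i$ and $b_i=g_i'(t_i)$. Adding the hypotheses at $t_i$ and $t_{i+1}$ and using Taylor's formula, we obtain
$$
2\gamma\le\bigl[g_{i+1}(t_{i+1})-g_{i+1}(t_i)\bigr]-\bigl[g_i(t_{i+1})-g_i(t_i)\bigr]\le(b_{i+1}-b_i)h_i+sh_i^2.
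$$
Dividing by $h_i$ and summing gives $2\gamma\sum_ih_i^{-1}\le3s$. Since $\sum_ih_i\le1$, we have $\sum_ih_i^{-1}\ge(M-1)^2\ge N^2/16$. Thus $N^{5/2}\le96L/\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.build}]
By Bertrand's postulate, choose a prime $N$ between $c_0(\eps n)^{2/5}$ and $2c_0(\eps n)^{2/5}$. The constant $c_0=c_0(p)\le1/2$ is fixed at the end, and the constants $c,C$ in this proof do not depend on it.

The profile will equal $1-p$ on a set $S^+$, $p$ on a set $S^-$, and $1/2$ elsewhere. Here $S^\pm$ are disjoint symmetric subsets of $\Z_n\setminus\{0\}$. Then
\begin{equation}\label{three}
\tau_t(\omega)=t+a(t)\1_{S^+}-b(t)\1_{S^-},
\end{equation}
where
$$
a(t)=\frac{t(1-t)(1-2p)}{t(1-p)+(1-t)p},\qquad b(t)=\frac{t(1-t)(1-2p)}{tp+(1-t)(1-p)}.
$$
Write $a+\iu b=\rho e^{\iu\psi}$. The ratio $b/a$, and hence the angle $\psi$, is strictly increasing in $t$. Each $\mu_j(t)$, $j\ne0$, is therefore essentially the inner product of a fixed point of the plane with a rotating vector. We will put the points with $j\in\cK$ on a circle.

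\emph{Step 1: Gauss sums.} Since $a(1/2)=b(1/2)$, there is a compact interval $T\subset(0,1)$ of positive length, depending only on $p$, on which $t+(a-b)/4\in(p,1-p)$. Put $\theta_k=\theta+2\pi k^2/N$. By averaging over $\theta$, we can fix $\theta$ so that at least $cN$ modes $k\in\cK$ have $\theta_k\in\psi(T)+2\pi\Z$. These will be the modes in the lemma. Let
$$
\Psi(y)=N^{-1/2}\sum_{k\in\cK}e^{\iu\theta_k}\cos2\pi ky.
$$
Van der Corput's estimate \cite[Theorem~2.2]{GK} states that if $f''\equiv\lambda>0$, then a sum of $e^{2\pi\iu f(k)}$ over at most $N$ consecutive integers is $O(N\lambda^{1/2}+\lambda^{-1/2})$. With $f(k)=k^2/N\pm ky$, it gives $|\Psi|\le C_0$ for an absolute constant $C_0$. The even functions
$$
u^+=\frac14+\frac{\Re\Psi}{8C_0},\qquad u^-=\frac14-\frac{\Im\Psi}{8C_0}
$$
take values in $[1/8,3/8]$. By Bernstein's inequality, their derivatives are at most $CN$ in modulus.

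\emph{Step 2: rounding.} We claim that $S^\pm$ can be chosen so that, for $0\le j\le n/2$,
\begin{equation}\label{round}
\left|\sum_{x\in\Z_n}\bigl(\1_{S^\pm}(x)-u^\pm(x/n)\bigr)\cos\frac{2\pi jx}n\right|\le C\left(1+j\sqrt{\frac{\log n}n}\right).
\end{equation}
Let $B_i=\{16i-15,\dots,16i\}$ for $1\le i\le I$, where $I$ is the largest integer with $16I<n/2$. Put $U_i^\pm=\sum_{x=1}^{16i}u^\pm(x/n)$. For $1\le i<I$, round $U_i^\pm$ up or down at random to an integer $Z_i^\pm$ with mean $U_i^\pm$. Set $Z_0^\pm=0$ and $Z_I^\pm=\lfloor U_I^\pm\rfloor$. Then $0\le Z_i^\pm-Z_{i-1}^\pm\le8$. Order each block uniformly at random, with all random choices independent. Put the first $Z_i^+-Z^+_{i-1}$ elements of $B_i$ into $S^+$ and the last $Z_i^--Z^-_{i-1}$ into $S^-$. Finally, add the reflections $-x$ of the chosen points.

Consider the mean of the sum in \eqref{round}. The last block and the at most $32$ sites outside the blocks and their reflections contribute $O(1)$. On any other block, the probability that $x\in S^\pm$ is the block average of $u^\pm(x/n)$. The deviations of $u^\pm$ from this average sum to zero and are $O(N/n)$, while the cosine varies by $O(j/n)$ on the block. Hence the mean is $O(1+Nj/n)$.

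Changing one ordering moves points within a block. Changing one $Z_i^\pm$ moves one point between adjacent blocks. Either change alters the sum by at most $Cj/n$. By McDiarmid's inequality and a union bound, there is an outcome for which all the sums are within $C(j/n)\sqrt{n\log n}$ of their means. As $N\le\sqrt n$, this proves \eqref{round}.

\emph{Step 3: the eigenvalues.} For $j\le N\le n^{2/5}$, the right-hand side of \eqref{round} is $O(1)$. For all $j$ it is $O(\sqrt{n\log n})$. Since $u^\pm$ contain no modes outside $\cK$, property (b) follows from \eqref{three}. With $\ell=n/(16C_0\sqrt N)$, we also obtain
\begin{align*}
\mu_0(t)&=n\bigl(t+(a(t)-b(t))/4\bigr)+O(1),\\
\mu_j(t)&=\ell\rho(t)\cos\bigl(\theta_j-\psi(t)\bigr)+O(1),\qquad j\in\cK.
\end{align*}
Let $k$ be one of the modes chosen in Step 1, and take $t_k\in T$ with $\psi(t_k)\equiv\theta_k$ modulo $2\pi$. Let $m$ be an integer nearest to $\E_{t_k}|E|=n\mu_0(t_k)/2$. It is admissible for large $n$, by the choice of $T$. By \eqref{tau}, $|t(m)-t_k|\le Cn^{-2}$ and $|\mu_j'|\le Cn$. Hence, at $t=t(m)$,
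$$
\mu_j=\ell\rho(t_k)\cos(2\pi d_j/N)+O(1),\qquad j\in\cK,
$$
where $d_j$ is the distance from $j^2-k^2$ to $N\Z$. Since $c\le\rho\le C$ on $T$, this gives (a).

The squares of the elements of $\cK$ are distinct modulo the prime $N$. Thus $d_j\ge1$ for $j\ne k$, and each value is taken at most twice. Using $1-\cos2\pi y\ge8y^2$ for $|y|\le1/2$, we get
$$
\mu_k-\mu_j\ge cnN^{-5/2}d_j^2-C\ge4d_j^2/\eps,\qquad j\in\cK\setminus\{k\},
$$
provided $c_0$ is small enough. Summing the reciprocals proves (c).
\end{proof}

\section{Large deviations}\label{sec.ldp}

We now pass from the conditional limits to the conditioned graphs. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, and let $v_1,\dots,v_n$ be real orthonormal eigenvectors. In case of multiple eigenvalues, they may be chosen by any fixed rule.

\subsection{The number of selectable modes}

\begin{df}
Let $\alpha\in(0,1)$. A mode $k$ is \emph{$\alpha$-selectable} for the profile $\omega$ if $\E^m\|\Pi_kv_2\|^2\ge\alpha$ for some admissible $m$. Let $\cS_\alpha(\omega)$ be the number of $\alpha$-selectable modes.
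\end{df}

\begin{thm}\label{thm.main}
Let $p\in(0,1/2)$ and $\alpha\in(0,1)$.
\begin{itemize}
\item[(i)] Every profile $\omega:\Z_n\to[p,1-p]$ satisfies $\cS_\alpha(\omega)\le C_\alpha n^{2/5}$.
\item[(ii)] For $n\ge n_0(p,\alpha)$, there is a profile $\omega:\Z_n\to\{p,\frac12,1-p\}$ with $\cS_\alpha(\omega)\ge c_\alpha n^{2/5}$.
\end{itemize}
\end{thm}

Thus the order is the same whether one asks for a weak correlation with the mode or for almost perfect alignment. The next two lemmas connect the random eigenvector with the numbers $\mu_j$.

\begin{lem}\label{lem.nec}
Let $\omega$ be a profile, $k$ a mode, $m$ admissible, and $\mu_j=\mu_j(t(m))$. If $\E^m\|\Pi_kv_2\|^2\ge\alpha$, then for every $L\ge1$,
$$
\#\{j\in\Z_n\setminus\{0\}:\ \mu_j\ge\mu_k-L\}\le C_\alpha L^2.
$$
\end{lem}

\begin{lem}\label{lem.suf}
Fix $\eps\in(0,1]$, and let the profile, $k$, and $m$ be as in Lemma~\ref{lem.build}. Then, uniformly in $k$ as $n\to\infty$,
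$$
\E^m\|v_i-\Pi_kv_i\|^2\le C\eps+o(1),\qquad i=2,3.
$$
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
(i) For each selectable mode $k$, fix a suitable $m$ and put $t_k=t(m)$. Draw an arrow from $k$ to another selectable mode $j$ if $\mu_j(t_k)\ge\mu_k(t_k)-1$. By Lemma~\ref{lem.nec}, the out-degrees are at most $C_\alpha$. By Tur\'an's theorem, there is a set of at least $\cS_\alpha(\omega)/(2C_\alpha+1)$ selectable modes with no arrows between them. In view of \eqref{parseval}, the functions $\mu_k$ for these modes satisfy the hypotheses of Lemma~\ref{lem.count} with $\gamma=1$ and $L=Cn$.

(ii) Apply Lemmas~\ref{lem.build} and~\ref{lem.suf} with $\eps$ a sufficiently small multiple of $1-\alpha$.
\end{proof}

\begin{rem}
Let $P$ be the projection onto the span of $v_2$ and $v_3$. Lemma~\ref{lem.suf} gives $\E^m\|P-\Pi_k\|^2_\HS\le C\eps+o(1)$. Hence the modes are also selected in the sense of the operator norm of spectral projections, which is used in \cite{GM}. Moreover, the parameters $t_k$ in the construction are at least $c/N$ apart. At least half of the corresponding edge counts therefore differ from the typical count by order $n^2$.
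\end{rem}

In the rest of this section, $m$ is admissible and $t=t(m)$. We write
$$
M=\E_tA,\qquad X=A-M,\qquad s_{xy}=\E_tX_{xy}^2,\qquad \sigma^2=n^{-1}\sum_ys_{xy}.
$$
The number $\sigma^2$ does not depend on $x$ and lies in $[q/4,1]$.

\subsection{The upper bound}
For $z=\kappa+\iu\eta$ with $\eta>0$, let $G=(z-A)^{-1}$ and define
$$
H(z)^2=\E_t\|G\|_\HS^2,\qquad g_j(z)=\E_t\,\chi_j^*G\chi_j,\qquad \zeta(z)=z-\sigma^2\,\E_t\tr G.
$$
Since $\Im\tr G=-\eta\|G\|_\HS^2$, we have
\begin{equation}\label{zeta}
\Im\zeta=\eta(1+\sigma^2H^2),\qquad|\zeta-z|\le\sqrt n\,H,\qquad|\zeta'|\le1+H^2,\qquad\sum_j|g_j|^2\le H^2.
\end{equation}
The following form of Pastur's equation has an error term that depends on $n$ and on the profile only through $H$.

\begin{lem}\label{lem.pastur}
There is a constant $\eta_0\ge10$ such that, for $\eta\ge\eta_0$ and all $j\in\Z_n$,
$$
\cI(\chi_j^*G\chi_j)\le C\eta^{-4}(1+H^2),\qquad|(\zeta-\mu_j)g_j-1|\le C\eta^{-1}(1+H^2).
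$$
\end{lem}

\begin{proof}
Let $\eta\ge10$ and $h=\|G\|_\HS$. Note that $G_{xy}=G_{yx}$ and $\|G\|\le1/\eta$. For $e=\{x,y\}$, put $\beta=2A_{xy}-1$. The resolvent formula for a rank-two perturbation gives $D_eG=G\Theta G$, where $\Theta$ is supported on $\{x,y\}^2$ and equals there
\begin{equation}\label{theta}
\frac1d\begin{pmatrix}-\beta G_{yy}&1+\beta G_{xy}\\1+\beta G_{xy}&-\beta G_{xx}\end{pmatrix},\qquad d=(1+\beta G_{xy})^2-G_{xx}G_{yy}.
\end{equation}
Here $|d|\ge1/2$. For a deterministic matrix $B$ and $Y=GBG$, it follows that
$$
|D_e\tr(BG)|=|\tr(\Theta Y)|\le C\bigl(|Y_{xy}|+|Y_{yx}|+|Y_{xx}G_{yy}|+|Y_{yy}G_{xx}|\bigr).
$$
Squaring and summing over $e$, we obtain
\begin{equation}\label{infl}
\cI(\tr(BG))\le C\,\E_t\bigl[\|GBG\|_\HS^2(1+h^2)\bigr].
\end{equation}
For $B=\chi_j\chi_j^*$ we have $\|GBG\|_\HS\le\eta^{-2}$, which proves the first claim.

If $\|B\|\le1$, then $\|GBG\|_\HS\le h/\eta$. Taking $B=I$ and recalling that $h^2=-\eta^{-1}\Im\tr G$, we find $\Var_t(h^2)\le C\eta^{-4}\E_t(h^2+h^4)$. For large $\eta_0$ this implies $\E_th^4\le2H^4+H^2$. Returning to \eqref{infl}, we get
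\begin{equation}\label{var}
\Var_t\tr(BG)\le C\eta^{-2}(1+H^2)^2\qquad\mbox{whenever }\|B\|\le1.
\end{equation}

Now put $\chi=\chi_j$ and $u=G\chi$, so that $\|u\|\le1/\eta$. For Bernoulli variables, $\E_t[X_eF]=s_e\E_t[D_eF]$ holds exactly. From $(z-M)G=I+XG$ we therefore obtain
\begin{equation}\label{ibp}
(z-\mu_j)g_j-1=\sum_{x\ne y}s_{xy}\,\overline{\chi(x)}\;\E_t\bigl[D_{\{x,y\}}u_y\bigr].
\end{equation}
By \eqref{theta},
\begin{align*}
D_{\{x,y\}}u_y&=d^{-1}\bigl(G_{yy}u_x+(G_{xy}+\beta G_{xy}^2-\beta G_{xx}G_{yy})u_y\bigr)\\
&=G_{yy}u_x+O\bigl(T_{xy}(|u_x|+|u_y|)\bigr),
\end{align*}
where $T_{xy}=|G_{xy}|+|G_{xx}G_{yy}|$. We have $\|T\|_\HS\le h+h^2$ and $|\chi|\equiv n^{-1/2}$. By the Cauchy--Schwarz inequality, the error terms contribute at most $C(1+H^2)/\eta$ to \eqref{ibp}.

The main terms contribute $\E_t\sum_x\overline{\chi(x)}u_x\Sigma_x$, where $\Sigma_x=\sum_ys_{xy}G_{yy}$. The law of $A$ is invariant under rotations of $\Z_n$. Hence $\E_tG_{yy}=n^{-1}\E_t\tr G$, and $\E_t\Sigma_x=z-\zeta$ for every $x$. By \eqref{var}, replacing each $\Sigma_x$ by its mean causes an error of at most
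$$
\eta^{-1}\Bigl(n^{-1}\sum_x\Var_t\Sigma_x\Bigr)^{1/2}\le C\eta^{-2}(1+H^2).
$$
After this replacement the main terms equal $(z-\zeta)g_j$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.nec}]
We may assume that $n$ is large in terms of $p$ and $\alpha$, since otherwise it suffices to increase $C_\alpha$. Put $\bar\lambda_i=\E_t\lambda_i$. The sum $\Lambda_r=\lambda_1+\dots+\lambda_r$ is a convex $\sqrt{2r}$-Lipschitz function of the edge variables. In particular, $\cI(\lambda_1)$ and $\cI(\lambda_2)$ are at most $C$. By the Efron--Stein inequality and Lemma~\ref{lem.transfer},
\begin{equation}\label{conc}
\Var_t\lambda_1+\Var_t\lambda_2+\E^m(\lambda_2-\bar\lambda_2)^2\le C.
\end{equation}

\emph{Step 1: the behavior of $H$ to the right of $\bar\lambda_2$.} For $r\ge2$, we have $\E_t(\Lambda_r-\Lambda_1)\le(r-1)\bar\lambda_2$. If $\lambda_r>\bar\lambda_2+1$, then $\Lambda_r-\Lambda_1$ exceeds its mean by at least $r-1$. By \eqref{talagrand}, applied to $\Lambda_r$ and $\Lambda_1$, this has probability at most $Ce^{-cr}$. Thus the expected number of eigenvalues above $\bar\lambda_2+1$ is at most a constant $C_1$. For $\kappa\ge\bar\lambda_2$ and $\eta\ge1$, every other eigenvalue $\lambda$ satisfies $|\bar\lambda_2+\iu\eta-\lambda|^2\le2|\kappa+\iu\eta-\lambda|^2$. Consequently,
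\begin{equation}\label{right}
H(\kappa+\iu\eta)^2\le2H(\bar\lambda_2+\iu\eta)^2+C_1,\qquad\kappa\ge\bar\lambda_2,\quad\eta\ge1.
\end{equation}

\emph{Step 2: the overlap forces $H$ to be bounded.} Let $z=\bar\lambda_2+\iu\eta$ with $\eta\ge\eta_0$. Since $v_2$ is real, $|\langle v_2,\chi_k\rangle|^2\ge\frac12\|\Pi_kv_2\|^2$. The spectral decomposition of $A$ gives
$$
-\Im\chi_k^*G\chi_k\ge\frac{\eta\,|\langle v_2,\chi_k\rangle|^2}{\eta^2+(\lambda_2-\bar\lambda_2)^2}\ge\frac{\|\Pi_kv_2\|^2}{2\eta}-\frac{(\lambda_2-\bar\lambda_2)^2}{\eta^3}.
$$
Take the expectation $\E^m$ and use \eqref{conc} and Lemmas~\ref{lem.transfer} and~\ref{lem.pastur}. This yields
\begin{equation}\label{gk}
|g_k|\ge\frac\alpha{2\eta}-\frac{C(1+H)}{\eta^2}.
\end{equation}
Set $H_0^2=32/(\alpha q)$ and $H_1^2=2H_0^2+C_1$. By Lemma~\ref{lem.pastur}, there is $\eta_1=\eta_1(p,\alpha)\ge\eta_0$ such that
\begin{equation}\label{half}
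\tfrac12\le|\zeta-\mu_j|\,|g_j|\le\tfrac32\qquad\mbox{for all }j,\mbox{ whenever }\Im z\ge\eta_1\mbox{ and }H(z)\le H_1.
\end{equation}
Increase $\eta_1$ so that the right-hand side of \eqref{gk} is at least $\alpha/(4\eta)$ when $\eta\ge\eta_1$ and $H\le H_0$. Under these two conditions, at $z=\bar\lambda_2+\iu\eta$ we have
\begin{equation}\label{close}
\eta\sigma^2H^2\le\Im\zeta\le|\zeta-\mu_k|\le6\eta/\alpha.
\end{equation}
Since $\sigma^2H_0^2\ge8/\alpha$, the continuous function $\eta\mapsto H(\bar\lambda_2+\iu\eta)$ never takes the value $H_0$ on $[\eta_1,\infty)$. It tends to zero at infinity, so it stays below $H_0$.

Put $z_0=\bar\lambda_2+\iu\eta_1$ and $\zeta_0=\zeta(z_0)$. We have shown that $H(z_0)\le H_0$, and \eqref{close} gives $|\zeta_0-\mu_k|\le C_\alpha$. By \eqref{right}, $H\le H_1$ on the half-line $z_0+[0,\infty)$, so \eqref{half} holds there.

\emph{Step 3: no mode lies far above $\mu_k$.} Let $\mu_*=\max_{j\ne0}\mu_j$. We claim that $\mu_*\le\Re\zeta_0+C_\alpha$. Suppose that $\mu_*>\Re\zeta_0$. Since $\Re\zeta\to\infty$ along the half-line, there is $z=\kappa+\iu\eta_1$ with $\kappa>\bar\lambda_2$ and $\Re\zeta(z)=\mu_*$. At this point $|\zeta-\mu_*|=\Im\zeta\le C_\alpha$, so \eqref{half} gives $\E_t\|G\|\ge c_\alpha$.

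On the other hand, \eqref{zeta}, \eqref{perron}, and $\bar\lambda_1\ge\mu_0$ give, for large $n$,
$$
\kappa\le\mu_*+H_1\sqrt n\le\bar\lambda_1-qn/2.
$$
Let $D=\min\{\kappa-\bar\lambda_2,\,qn/2\}$. If $\lambda_1$ and $\lambda_2$ are within $D/2$ of their means, then $\kappa$ is at distance at least $D/2$ from the spectrum of $A$. By \eqref{conc} and $\|G\|\le1$, we get $\E_t\|G\|\le2/D+C/D^2$. Hence $D\le C_\alpha$, and for large $n$ this means $\kappa-\bar\lambda_2\le C_\alpha$. Since $|\zeta'|\le1+H_1^2$ on the half-line, the claim follows.

\emph{Step 4: counting.} Let $j\ne0$ and $\mu_j\ge\mu_k-L$. Steps 2 and 3 give $|\zeta_0-\mu_j|\le C_\alpha L$. By \eqref{half}, $|g_j(z_0)|\ge c_\alpha/L$. Since $\sum_j|g_j(z_0)|^2\le H_0^2$, there are at most $C_\alpha L^2$ such $j$.
\end{proof}

\subsection{The lower bound}
In the networks of Lemma~\ref{lem.build}, the noise shifts the second eigenvalue by about $n^{1/5}$, which far exceeds the gaps in (c). The point of the next proof is that this shift is the same for all competing modes, up to $o(1)$.

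\begin{proof}[Proof of Lemma~\ref{lem.suf}]
Let $\Pi=\sum_{j\in\cK}\Pi_j$ and $\Pi_+=\Pi+\Pi_0$, so that $\Pi_+$ has rank $N$. Write $\mu=\mu_k$.

\emph{Step 1: a likely event.} For a real unit vector $f$, both $\langle Xf,f\rangle$ and $\|Xf\|$ are convex $\sqrt2$-Lipschitz functions of the edge variables. Moreover, $\E_t\langle Xf,f\rangle=0$ and $\E_t\|Xf\|^2=\sigma^2n$, so $\E_t\|Xf\|=\sigma\sqrt n+O(1)$. The norm of a symmetric operator on $\R^d$ is at most twice the maximum modulus of its quadratic form on a fixed net of at most $9^d$ unit vectors. By \eqref{talagrand} and a union bound, the event
$$
\Omega=\bigl\{\|X\|\le C\sqrt n,\quad\|\Pi_+X\Pi_+\|\le C\sqrt N,\quad\|\Pi X^2\Pi-\sigma^2n\Pi\|\le C\sqrt{nN}\bigr\}
$$
has $\P_t(\Omega^c)\le Ce^{-N}$. By Lemma~\ref{lem.transfer}, $\P^m(\Omega^c)\le Cne^{-N}=o(1)$. From now on we work on $\Omega$, and the $o(1)$ terms are bounded deterministically.

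\emph{Step 2: reduction to the modes in $\cK$.} Let $(\lambda,v)$ be $(\lambda_2,v_2)$ or $(\lambda_3,v_3)$. The second and third eigenvalues of $M$ both equal $\mu$, so Weyl's inequality gives $|\lambda-\mu|\le C\sqrt n$. Decompose $A$ into blocks $A_{ab}$, $a,b\in\{1,2\}$, according to the ranges of $\Pi$ and $I-\Pi$. Then $A_{12}=\Pi X(I-\Pi)$. By (b),
$$
\lambda-A_{22}=\mu-\mu_0\Pi_0+O(\sqrt{n\log n})
$$
in the operator norm. By (a) and \eqref{perron}, we have $\mu_0-\mu\ge\mu\ge cn^{4/5}$ for large $n$. Thus $\lambda-A_{22}$ is invertible, has exactly one negative eigenvalue, and satisfies
$$
(\lambda-A_{22})^{-1}=\frac{I-\Pi_+}\mu+\frac{\Pi_0}{\mu-\mu_0}+O\left(\frac{\sqrt{n\log n}}{\mu^2}\right).
$$
The bounds defining $\Omega$ now give
$$
A_{12}(\lambda-A_{22})^{-1}A_{21}=\frac{\sigma^2n}\mu\,\Pi+O\left(\frac{\sqrt{nN}}\mu+\frac{n\sqrt{n\log n}}{\mu^2}\right).
$$
By (a), the error is $O(N\sqrt{(\log n)/n})=o(1)$. Hence the Schur complement of $\lambda-A_{22}$ in $\lambda-A$ is
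$$
S=\lambda-\sigma^2n/\mu-A_{11}+o(1).
$$
The matrix $\lambda-A$ has at most two negative eigenvalues. By additivity of inertia, $S$ has at most one. Therefore $\lambda-\sigma^2n/\mu\ge\nu-o(1)$, where $\nu$ is the second largest eigenvalue of $A_{11}$. The vector $y=\Pi v$ satisfies $Sy=0$ and $v-y=(\lambda-A_{22})^{-1}A_{21}y$. It follows that
\begin{equation}\label{energy}
\langle A_{11}y,y\rangle\ge\nu\|y\|^2-o(1),\qquad\|v-y\|\le C\sqrt n/\mu=o(1).
\end{equation}

\emph{Step 3: separating the modes in $\cK$.} On the range of $\Pi$, let $Q=\mu-M+\eps^{-1}\Pi_k$. By (c), $Q\ge\eps^{-1}$ and $\tr Q^{-1}\le4\eps$. Put
$$
\delta=\|Q^{-1/2}\Pi X\Pi Q^{-1/2}\|_\HS.
$$
For real unit vectors $f,f'$, we have $\cI(\langle Xf,f'\rangle)\le2$. Applying Lemma~\ref{lem.transfer} to the entries of $X$ in a real eigenbasis of $Q$, we obtain $\E^m\delta^2\le C(\tr Q^{-1})^2\le C\eps^2$.

Every $f$ in the range of $\Pi$ satisfies $|\langle Xf,f\rangle|\le\delta\langle Qf,f\rangle$. On the two-dimensional range of $\Pi_k$, this gives $\nu\ge\mu-\delta/\eps$ by the min--max principle. For $f=y$, it gives
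$$
\langle A_{11}y,y\rangle\le\mu\|y\|^2-(1-\delta)\langle(\mu-M)y,y\rangle+\delta/\eps.
$$
Comparing with \eqref{energy}, we find $(1-\delta)\langle(\mu-M)y,y\rangle\le2\delta/\eps+o(1)$. Also, $\langle(\mu-M)y,y\rangle\ge\eps^{-1}\|y-\Pi_ky\|^2$. For $\delta\le1/2$ we conclude that
$$
\|v-\Pi_kv\|^2\le4\delta+o(1),
$$
and for $\delta>1/2$ this inequality is trivial. Taking the expectation $\E^m$ and using $\P^m(\Omega^c)=o(1)$ completes the proof.
\end{proof}

\section{Examples}\label{sec.examples}

We first return to the two examples of \cite{GM}. A third example shows the role of the assumption $p\le W\le1-p$.

\subsection{Bipartite graphs}
The bipartite graphon of \cite[\S5.1]{GM} takes only the values $0$ and $w\in(0,1)$. Hence $W_t=(\tau_t(w)/w)\,W$. Both $K_W$ and the graphon Laplacian are multiplied by a positive number. Their eigenvalues receive different increments, as computed in \cite{GM}, but each increment is proportional to the eigenvalue itself. No switching occurs for any $t$.

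\subsection{Small--world graphs}
The small--world graphon of \cite[\S5.2]{GM} is a function of $x-y$ modulo $1$ with two jumps and two values $w_0<w_1$. We choose $p$ so that both lie in $[p,1-p]$. On functions with zero mean,
$$
K_{W_t}=\frac{\tau_t(w_1)-\tau_t(w_0)}{w_1-w_0}\,K_W,
$$
and the constant function remains the principal eigenfunction. Again the order of the eigenvalues never changes.

For finite $n$, the graph $\mathbb G(n,W)$ is a ring network whose profile equals $w_0$ or $w_1$ at all but at most four sites. Let $b_j$ be the sum of $\cos(2\pi jx/n)$ over the sites $x\ne0$ with $\omega(x)=w_1$. For every mode $j$,
$$
\bigl|\mu_j(t)-(\tau_t(w_1)-\tau_t(w_0))b_j\bigr|\le5.
$$
Let $k$ be a selectable mode with the smallest $b_k$. Then every selectable mode $j$ satisfies $\mu_j(t)\ge\mu_k(t)-10$ for all $t$. Lemma~\ref{lem.nec} gives $\cS_\alpha(\omega)\le C_\alpha$, uniformly in $n$. The same argument applies to every profile with at most two values. Thus three edge probabilities are necessary in Theorem~\ref{thm.main}(ii).

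\subsection{Edge probabilities close to $0$ and $1$}
Now allow any even $\omega:\Z_n\to(0,1)$, and denote the eigenvalue \eqref{ring-ev} by $\nu_j(t)$. Since $\tau_t(w)$ increases with $t$,
$$
|\nu_j(t)-\nu_j(t')|\le|\nu_0(t)-\nu_0(t')|.
$$
This confirms for all ring graphons the observation of \cite{GM} that the principal eigenvalue moves the most. If two orthogonal $\gamma$-patterns occur at $t$ and $t'$, then some difference $\nu_j-\nu_k$ changes by at least $2\gamma$ between these points. Hence $\nu_0\in(0,1)$ changes by at least $\gamma$, and $\cN(W^\omega,\gamma)\le1+1/\gamma$.

This order is attained. Fix $L\ge1$ and let
$$
u_l(y)=\frac{l+\frac12\cos2\pi ly}{L+1},\qquad 1\le l\le L,
$$
so that $0<u_1\le\dots\le u_L<1$. Take uniform variables $\xi_x=\xi_{-x}$ on $[0,1]$, independent apart from this symmetry, and form the nested sets $S_l=\{x:\xi_x\le u_l(x/n)\}$. By McDiarmid's inequality, they can be chosen so that the normalized Fourier coefficients of each $\1_{S_l}$ are uniformly within $o(1)$ of those of $u_l$ as $n\to\infty$. The latter equal $l/(L+1)$ at frequency $0$, equal $1/(4L+4)$ at frequencies $\pm l$, and vanish elsewhere.

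Let $l(x)$ be the least $l$ with $x\in S_l$, or $L+1$ if there is none. Give $\omega(x)$ the odds $B^{-l(x)}$, and let $t_l/(1-t_l)=B^{l+1/2}$. As $B\to\infty$, we have $\tau_{t_l}(\omega)\to\1_{S_l}$. For large $n$ and $B$, it follows that $\cN(W^\omega,\gamma)\ge L$ with $\gamma=1/(5L+5)$. Without a uniform bound on the edge probabilities, the sharp exponent for ring graphons is therefore $1$ instead of $2/5$.

\section{Discussion}\label{sec.discuss}

Eigenvalue switching, as proposed in \cite{GM}, does occur, although not in the examples that suggested it. For ring networks with edge probabilities and edge density in $[p,1-p]$, we have found its full extent at the second eigenvalue, up to constant factors. Two edge probabilities allow a bounded number of selectable modes. Three allow order $n^{2/5}$, and further values do not increase this order.

In the extremal networks, a change in the edge density of order $n^{-2/5}$ can replace the leading nontrivial eigenspace by an almost orthogonal one. Thus the eigenspace on which a bifurcation analysis or a spectral filter relies can depend very sensitively on a single global statistic. This is consistent with the continuity theorem of \cite{GM}, which concerns a fixed graphon, because the extremal profile changes with $n$.

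Two questions remain open. First, Theorem~\ref{thm.graphon}(i) holds for all graphons with values in $[p,1-p]$, but Theorem~\ref{thm.main}(i) uses the rotational symmetry of the network. We do not know whether the bound $n^{2/5}$ holds for arbitrary edge probabilities in $[p,1-p]$, with the Fourier modes replaced by arbitrary orthonormal vectors. Second, we have counted mutually orthogonal patterns. When the eigenspaces rotate with $t$, one may instead count patterns separated by a fixed angle, and we have not determined the exponent for that problem.

\end{document}
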